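# Convergence of multi-terminal Steiner tree relaxations on minor-free and doubling networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-terminal and common-flow relaxations of the Steiner problem model how the root is connected to two terminals at a time. Using $k$ terminals at a time gives a hierarchy of relaxations whose constraints do not depend on the costs and whose size is polynomial for fixed $k$. We prove that on undirected networks without a $K_h$ minor, with arbitrary positive edge costs and any number of terminals, level $2^{O(1/\varepsilon)}h^2\log h$ has integrality gap at most $1+\varepsilon$. In particular, for fixed $\varepsilon$, an explicit linear program of polynomial size approximates the Steiner tree polyhedron of a planar graph within $1+\varepsilon$. The gaps also tend to 1 if the terminals have bounded doubling dimension. Conversely, for large $h$, a gap below $609/608$ requires level $\Omega(h^2)$, even with common-flow and flow-balance constraints. Thus the hierarchy converges uniformly on a minor-closed class exactly when the class omits some graph.

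*Keywords:* Steiner problem; Relaxation; Integrality gap; Graph minor; Doubling dimension

## 1. Introduction

The Steiner problem asks for a cheapest tree containing given terminals of a network. Polzin and Vahdati Daneshmand [20] ordered its classical linear relaxations by strength. Near the top of their hierarchy is the two-terminal relaxation of Liu [15], and at the top is their own common-flow relaxation. Both improve on the multicommodity flow relaxation [23] by treating two terminals together. Treating all terminals together gives the optimum, but needs exponential size. This paper asks when a *fixed* number $k$ of terminals gives an almost exact bound, however large the instance is.

We prove that this happens on all networks with a fixed excluded minor (Theorem 7) and on all networks whose terminals have bounded doubling dimension (Theorem 10). The first family includes planar grids with holes. The second includes complete Euclidean and rectilinear networks in fixed dimension. In both cases the gap of level $k$ is $1+O(1/\log k)$, already for the weakest, undirected version of the hierarchy. For each sufficiently small fixed $\varepsilon$, we also determine the level needed for gap $1+\varepsilon$ on $K_h$-minor-free networks up to a factor $O(\log h)$ (Theorem 13).

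The known guarantees for relaxations are of a different kind. The flow relaxation is exact on series-parallel graphs [11]. In general its gap is below 2 [6,17] and at least $6/5$ [22]. The hypergraphic relaxations have gap at most $\ln 4$ [12]. Li et al. [14] obtain 1.288 for a set-partitioning relaxation, after reducing to instances with a bounded range of scales. Other hierarchies of flow formulations were proposed in [19,9].

Approximation schemes are known for Euclidean [1], planar [5], doubling [4] and, with randomization, minor-free instances [13]. They rest on decompositions that depend on the costs, and they do not bound the gap of a flow relaxation. To our knowledge, no relaxation of polynomial size with cost-independent constraints was known to have gap $1+\varepsilon$ for the Steiner problem in planar graphs. The closest result in spirit is the convergence of the Sherali–Adams hierarchy for independent sets in minor-free graphs [16].

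Several of our tools have earlier sources. Li et al. [14] group distance scales into shifted bands and contract the clusters of the lower scale. We do the same, but to bound the relaxation we must make the subproblems share the edge costs and charge all losses to a fractional solution. Our separators adapt those of Plotkin, Rao and Smith [18], with exponential radii as in [3], and are applied recursively as in [10].

### 1.1. Definitions

An instance consists of a connected undirected network $G=(V,E,c)$ with $c>0$, a set $R\subseteq V$ of $r\geq2$ terminals, and a root $z_1\in R$. Put $R_1=R\setminus\{z_1\}$. The arc set $A$ contains both orientations of every edge, each with the cost of that edge. The arcs entering and leaving $v$ form $\delta^-(v)$ and $\delta^+(v)$. A vector applied to a set denotes the sum of the corresponding entries.

For $B\subseteq R_1$ and edge costs $g\geq0$, let $\operatorname{smt}(B,g)$ be the least $g$-cost of a tree containing $B\cup\{z_1\}$. Put $\operatorname{opt}=\operatorname{smt}(R_1,c)$.

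For an integer program $P$, the relaxation $LP$ replaces the binary conditions by nonnegativity. Its value is $v(LP)$, and its *gap* on the instance is $\operatorname{opt}/v(LP)$.

Distances are shortest-path distances. The terminals have *doubling dimension at most $\kappa$*, where $\kappa\geq1$ is an integer, if for every $t>0$ each set of terminals of diameter at most $2t$ is a union of $2^\kappa$ sets of diameter at most $t$. No condition is placed on the other vertices.

## 2. Multi-terminal formulations

In this section we state three versions of the hierarchy and isolate the one property needed for the convergence results.

### 2.1. The $k$-terminal formulation

Let $B$ range over the nonempty subsets of $R_1$ with at most $k$ elements. For each $B$, every nonempty $S\subseteq B$ is a commodity with flow $y^{B,S}$. For each unordered pair of disjoint commodities $S,S'$, the variable $b^B_v(S,S')$ is the amount of commodity $S\cup S'$ that splits into $S$ and $S'$ at $v$.

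$$\boxed{P_{kT}}\qquad \sum_{a\in A}c_ax_a\to\min,$$

$$\begin{aligned}
&y^{B,S}(\delta^-(v))-y^{B,S}(\delta^+(v))+\sum_{\emptyset\ne S'\subseteq B\setminus S}b^B_v(S,S')-\sum_{\{S',S''\}:\,S'\dot\cup S''=S}b^B_v(S',S'')\\
&\qquad=\mathbf 1[S=\{v\}]-\mathbf 1[S=B,\ v=z_1]\qquad(\text{all }B,S,v),
\end{aligned}\tag{1.1}$$

$$\sum_{S}y^{B,S}_a\leq x_a\qquad(\text{all }B;\ a\in A),\tag{1.2}$$

$$y,b\geq0,\qquad x\in\{0,1\}^A.\tag{1.3}$$

An arborescence with root $z_1$ that contains $B$ gives a solution of (1.1) for this $B$. Set $y^{B,S}_a=1$ when $S$ is exactly the set of terminals of $B$ whose paths from the root use $a$, and carry out each branching by binary splits. Conversely, the sets $B$ of size one force a path to every terminal. So $P_{kT}$ is a formulation of the Steiner problem.

It has $O((3r)^k|E|)$ variables and constraints. Level 1 is the flow formulation $P_F$. For $r\geq3$, level 2 is equivalent to Liu's $P_{2T}$ as stated in [20], with $b$ as slack variables. For a single $B$, (1.1) is the flow form of the Dreyfus–Wagner recursion [7]; see [8] for related exact programs.

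The undirected version $P_{kU}$ has binary edge variables $X$, minimizes $c\cdot X$, and replaces (1.2) by

$$\sum_S\bigl(y^{B,S}_{uv}+y^{B,S}_{vu}\bigr)\leq X_{uv}\qquad(\text{all }B;\ uv\in E).\tag{1.4}$$

### 2.2. The common-flow formulation

In $P_{kT}$ the flows for different sets $B$ are linked only through $x$. The formulation $P_{kF}$ adds two groups of constraints. The first says that the common flow of a set of terminals does not depend on $B$. The second consists of the flow-balance constraints.

$$\sum_{S:\,S_0\subseteq S\subseteq B}y^{B,S}_a=y^{S_0,S_0}_a\qquad(\text{all }B;\ \emptyset\neq S_0\subseteq B;\ a\in A),\tag{2.1}$$

$$x(\delta^-(v))\leq x(\delta^+(v))\qquad(v\in V\setminus R).\tag{2.2}$$

Every Steiner arborescence whose leaves are terminals satisfies them. For $k=2$ and $r\geq3$, eliminating variables by (2.1) gives the formulation $P_{F^2}$ of [20].

### 2.3. Basic properties

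Setting $X_{uv}=x_{uv}+x_{vu}$ gives the first inequality of the following lemma. The others are immediate.

**Lemma 1.** $v(LP_{kU})\leq v(LP_{kT})\leq v(LP_{kF})\leq\operatorname{opt}$.

**Lemma 2.** *Let $X$ belong to a feasible solution of $LP_{kU}$. Then $g\cdot X\geq\operatorname{smt}(B,g)$ for all $g\geq0$ and all $B\subseteq R_1$ with $|B|\leq k$.*

**Proof.** We may assume $B\neq\emptyset$. Let $f(v,S)$ be the least $g$-cost of a tree containing $S\cup\{v\}$. Multiply (1.1) by $-f(v,S)$ and sum over $v$ and $S$. Since $f(v,\{v\})=0$, this gives

$$f(z_1,B)=\sum_{S,\,[u,v]\in A}y^{B,S}_{uv}\bigl(f(u,S)-f(v,S)\bigr)+\sum_{v,\{S,S'\}}b^B_v(S,S')\bigl(f(v,S\cup S')-f(v,S)-f(v,S')\bigr).$$

The first bracket is at most $g_{uv}$ and the second is at most 0. Now apply (1.4). □

## 3. Distributing the costs among small subproblems

In this section we reduce the convergence of the hierarchy to a partitioning problem. Throughout Sections 3–5, we fix an integer $m\geq1$ and an optimal solution $X$ of $LP_{kU}$.

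### 3.1. Shells and clusters

Scale $c$ so that any two terminals are more than $2^m$ apart. Regard the edges as segments, and let $d(v)$ be the distance from a point $v$ to the nearest terminal. Subdivide each edge where $d$ attains its maximum on it, and wherever $d$ equals one of $1,2,4,\dots$. Afterwards every edge $uv$ satisfies $|d(u)-d(v)|=c_{uv}$, and none of the numbers $1,2,4,\dots$ lies strictly between $d(u)$ and $d(v)$.

Give each piece the $X$-value of its original edge. This preserves $c\cdot X$, $\operatorname{opt}$ and the distances between terminals. The inequalities of Lemma 2 remain valid, as one sees by summing $g$ along each original edge. For $h\geq4$, subdivision creates no $K_h$ minor. From now on, $G$ denotes the subdivided network.

For an integer $\ell\geq0$, let $G_\ell$ be the subgraph induced by $\{v:d(v)\leq2^\ell\}$. Its components are the *$\ell$-clusters*, and $n_\ell$ is their number. Clusters of different levels are regarded as different objects. The *shell* $E_\ell$ is $E(G_\ell)\setminus E(G_{\ell-1})$, with $E_0=E(G_0)$.

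**Lemma 3.** *Let $C$ be an $\ell$-cluster.*

(a) *Every vertex of $C$ is joined to a terminal by a path in $C$ of length at most $2^\ell$.*

(b) *If the terminals of $C$ are split into two nonempty classes, a path in $C$ of length at most $2^{\ell+1}$ joins the classes.*

(c) *A path that starts at a terminal of $C$ and leaves $C$ uses, before it first leaves, edges of $E_\ell$ of total length at least $2^{\ell-1}$.*

*Moreover,*

$$\sum_{\ell\geq0}2^\ell(n_\ell-1)\leq2\,c\cdot X.\tag{3.1}$$

**Proof.** (a) The value of $d$ decreases along a shortest path to a nearest terminal.

(b) Give each vertex of $C$ the class of a nearest terminal. Some edge $uv$ of $C$ has ends in different classes. It yields a connection of length $d(u)+c_{uv}+d(v)=2\max\{d(u),d(v)\}$.

(c) The last vertex before the path first leaves $C$ has $d=2^\ell$. So, inside $C$, the path passes through all values of $d$ in $(2^{\ell-1},2^\ell)$. It does so on edges of $E_\ell$.

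For (3.1), take an $\ell$-cluster $C$ not containing $z_1$. Let $g$ equal $c$ on $E_\ell\cap E(C)$ and 0 elsewhere. By (c) and Lemma 2, applied to one terminal of $C$, we have $g\cdot X\geq2^{\ell-1}$. These functions $g$ have disjoint supports, so summing proves (3.1). □

By (a) and (b), a cluster of level less than $m$ contains exactly one terminal.

Now let $C$ have level $\ell\geq m$. Its *children* are the $(\ell-m)$-clusters contained in it, and $N_C$ is their number. Put

$$L_C=2^\ell,\qquad\rho_C=2^{\ell-m}.$$

Let $H_C$ be the network obtained from $C$ by contracting every child, keeping parallel edges. The contracted children are the terminals of $H_C$. Its edges are the edges of $C$ in $E_{\ell-m+1}\cup\dots\cup E_\ell$.

Let $\mathcal C$ be the finite family of clusters of level at least $m$ with $N_C\geq2$. For $0\leq s<m$, let $\mathcal C_s$ consist of those whose level is congruent to $s$ modulo $m$. For fixed $s$, the networks $H_C$ with $C\in\mathcal C_s$ are edge-disjoint. By (3.1),

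$$\sum_{C\in\mathcal C}\rho_C(N_C-1)=\sum_{\ell\geq m}2^{\ell-m}(n_{\ell-m}-n_\ell)\leq2\,c\cdot X.\tag{3.2}$$

When $C$ is fixed, we write $N,L,\rho$.

### 3.2. Divisions

A *$k$-division* of $H_C$ consists of a family $\mathcal Z$ of vertex-disjoint trees in $H_C$ and a partition of the remaining vertices into *parts*, each with at most $k$ terminals of $H_C$. A tree may be a single vertex. An edge is *cut* if its ends lie in two different parts. In particular, an edge with an end in one of the trees is not cut. The *price* of the division is

$$\sum_{Z\in\mathcal Z}\bigl(c(Z)+2L\bigr).$$

A random $k$-division is *smooth* if every edge $e$ is cut with probability at most $c_e/(4mL)$.

**Lemma 4.** *Suppose that for every $C\in\mathcal C$ the network $H_C$ has a smooth random $k$-division of expected price at most $\pi_C$. Then*

$$\operatorname{opt}\leq\Bigl(1+\frac9m\Bigr)c\cdot X+\frac1m\sum_{C\in\mathcal C}\pi_C.$$

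**Proof.** (I) *Connecting the terminals of $H_C$.* Fix $C\in\mathcal C$, of level $\ell$, and one outcome of its division, of price $\pi$.

For every part $P$, choose a terminal of $G$ from each child belonging to $P$. Let $B_P$ be the set of chosen terminals other than $z_1$. For an edge $e$ of $H_C$ with an end in $P$, put

$$g^P_e=\begin{cases}2L&\text{if $e$ is cut},\\5c_e&\text{if $e$ is not cut and }e\in E_\ell,\\c_e&\text{otherwise}.\end{cases}$$

On all other edges of $G$, put $g^P=0$. By Lemma 2, $G$ has a tree $Y_P$ containing $B_P\cup\{z_1\}$ with $g^P(Y_P)\leq g^P\cdot X$.

Let $Y'_P$ be the set of uncut edges of $H_C$ that belong to $Y_P$ and have an end in $P$. The *surplus* $g^P(Y_P)-c(Y'_P)$ equals $4c(Y'_P\cap E_\ell)$ plus $2L$ for each cut edge of $Y_P$ with an end in $P$.

Let $J$ be the spanning subgraph of $H_C$ formed by the trees of $\mathcal Z$ and all sets $Y'_P$. Let $q$ be the number of components of $J$ that contain a terminal. At most $|\mathcal Z|+1$ of them contain a tree of $\mathcal Z$ or a child holding $z_1$.

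Let $U$ be any other one. Since $J$ has no cut edges, $U$ lies in a single part $P$. Start at the chosen terminal of a child in $U$ and follow $Y_P$ towards $z_1$. As long as this path stays in $C$ and uses no cut edge, each of its edges lies inside a child or belongs to $Y'_P$. Its image in $H_C$ therefore stays in $U$. The path cannot end in $U$, so one of two things happens:

- it uses a cut edge whose end in $P$ belongs to $U$; or
- it leaves $C$ first, and then $U$ contains edges of $Y'_P\cap E_\ell$ of length at least $L/2$, by Lemma 3(c).

In either case $U$ accounts for at least $2L$ of the surplus of $P$. Different components in $P$ use different edges for this. Hence

$$c(J)+2L(q-1)\leq\pi+\sum_Pg^P\cdot X.$$

By Lemma 3(b), the $q$ components can be joined by at most $q-1$ paths of length at most $2L$. So the right-hand side bounds the cost of connecting the terminals of $H_C$.

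An uncut edge has ends in at most one part, and a cut edge in two. By smoothness, the expectation of $\sum_Pg^P_e$ is at most $(1+1/m)c_e$, plus $4c_e$ if $e\in E_\ell$. Thus $H_C$ has a tree containing all its terminals of cost at most

$$\Bigl(1+\frac1m\Bigr)\sum_{e\in E(H_C)}c_eX_e+4\sum_{e\in E(C)\cap E_\ell}c_eX_e+\pi_C.\tag{3.3}$$

(II) *Undoing the contraction.* We may assume that all leaves of this tree are terminals. The numbers $\deg(v)-2$ sum to $-2$ over a tree, so the degrees of its terminals sum to at most $2(N-1)$.

View the edges of the tree in $G$. Join each edge end lying in a child to a terminal of that child, using Lemma 3(a). This costs at most $2\rho(N-1)$. The resulting edges connect all terminals of $C$, provided that the terminals of each child are already connected.

(III) *Combining the clusters.* Fix $s$ and take these edges for all $C\in\mathcal C_s$. Induction over the levels $s,s+m,s+2m,\dots$ shows that they connect the terminals of every cluster on these levels. Indeed, an $s$-cluster has one terminal, and a cluster with one child has the same terminals as that child. Eventually $G$ itself is a cluster. Therefore

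$$\operatorname{opt}\leq\Bigl(1+\frac1m\Bigr)c\cdot X+4\sum_{\ell\equiv s\ (\mathrm{mod}\ m)}\ \sum_{e\in E_\ell}c_eX_e+\sum_{C\in\mathcal C_s}\bigl(\pi_C+2\rho_C(N_C-1)\bigr).$$

Averaging over $s$ and using (3.2) proves the lemma. □

## 4. Networks with an excluded minor

In this section we construct cheap divisions when $G$ has no $K_h$ minor, $h\geq4$. The networks $H_C$ are minors of $G$, so they have no $K_h$ minor either.

### 4.1. A random separator

**Lemma 5.** *Let $H$ be a network without a $K_h$ minor, not necessarily connected, with $N\geq1$ terminals, and let $D>0$. There is a random partition of its vertices into $V_1$, $V_2$ and the vertex sets of at most $h-1$ trees such that:*

(a) *each tree has cost at most $2(h-2)D$;*

(b) *each of $V_1,V_2$ contains at most $2N/3$ terminals;*

(c) *every edge $e$ joins $V_1$ to $V_2$ with probability at most $2c_e\ln(N+1)/D$.*

**Proof.** Put $\lambda=\ln(N+1)/D$. Then $\varphi(t)=\frac{N+1}{N}\lambda e^{-\lambda t}$ is a probability density on $[0,D]$.

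Start with $V_1=V(H)$, $V_2=\emptyset$ and an empty family $\mathcal Z$. The trees of $\mathcal Z$ will always be disjoint and pairwise adjacent, and each will contain a terminal. For $Z\in\mathcal Z$, let $\Gamma_Z$ be its set of neighbours in the current $V_1$. Distances and balls are taken in the current $H[V_1]$, and the distance to the empty set is infinite.

While $V_1$ contains more than $2N/3$ terminals, choose a terminal $z\in V_1$ and perform one of the following steps.

(I) *Every $\Gamma_Z$ is within distance $2D$ of $z$.* In a shortest-path tree from $z$, take the union of the paths to a nearest vertex of each $\Gamma_Z$. If $\mathcal Z$ is empty, take $z$ alone. Remove this tree from $V_1$ and add it to $\mathcal Z$.

(II) *Some $\Gamma_Z$ is farther than $2D$ from $z$.* The balls of radius $D$ around $\{z\}$ and $\Gamma_Z$ are disjoint. Let $\Gamma$ be one of these two sets whose ball contains at most half of the terminals of $V_1$. Draw $t$ with density $\varphi$, and move the ball of radius $t$ around $\Gamma$ from $V_1$ to $V_2$. If $\Gamma=\Gamma_Z$, also remove $Z$ from $\mathcal Z$ and put its vertices into $V_2$.

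A step of type (I) removes a terminal from $V_1$, and a step of type (II) adds a terminal to $V_2$. So there are at most $N$ steps of each type.

The trees always form a complete minor, so there are at most $h-1$ of them. A new tree therefore consists of at most $h-2$ paths, which proves (a).

The bound on $V_1$ in (b) is the stopping rule. If the last step has type (I), then $V_2$ contains fewer than $N/3$ terminals. If it has type (II), then more than $N/3$ terminals remain in $V_1$. This proves (b).

When a tree is moved to $V_2$, all its neighbours in $V_1$ move with it. So $e$ can finally join $V_1$ to $V_2$ only if, in some step of type (II), both its ends are in $V_1$ and the ball contains exactly one of them.

Condition on the history before a step of type (II) in which both ends are in $V_1$. Let $a$ be the smaller of their distances from $\Gamma$. If $a>D$, the ball contains neither end. Otherwise it contains exactly one with probability at most

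$$\Pr[a\leq t<a+c_e]\leq c_e\varphi(a)=\lambda c_e\Bigl(\Pr[t\geq a]+\frac1N\Bigr).$$

The event $t\geq a$ means that this is the first step in which an end of $e$ leaves $V_1$. This happens at most once in the whole process. Taking expectations and summing over the at most $N$ steps gives the bound $2\lambda c_e$. □

### 4.2. Recursive division

**Lemma 6.** *Let $k\geq500$ and $C\in\mathcal C$. If $H_C$ has no $K_h$ minor, it has a smooth random $k$-division of price at most $800h^2mL(N-1)(\ln k)/k$.*

**Proof.** If $N\leq k$, use one part and no trees. Otherwise put $D_0=64mL\ln k$ and start with $W=V(H_C)$.

If a set $W$ contains $N_W>k$ terminals, we *process* it. That is, we apply Lemma 5 to $H_C[W]$ with $D_W=D_0\sqrt{N_W/k}$, keep the trees, and continue with $V_1$ and $V_2$. Nonempty sets with at most $k$ terminals become the parts.

Say that a processed set has class $j\geq0$ if $k(3/2)^j<N_W\leq k(3/2)^{j+1}$. By Lemma 5(b), the sets of one class are disjoint. Put $\theta=\sqrt{2/3}$. Then

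$$\sum_{j\geq0}\theta^j<5.45,\qquad\sum_{j\geq0}(j+2)\theta^j\ln(3/2)<14.3.$$

The trees obtained from $W$ have price at most $(h-1)(2(h-2)D_W+2L)\leq2h^2D_W$. In class $j$ we have $D_W\leq D_0\theta^jN_W/k$. The total price is therefore at most

$$12h^2D_0N/k=768h^2mLN(\ln k)/k.$$

Since $N>500$, this is within the stated bound.

A cut edge must join $V_1$ to $V_2$ in one of the applications of Lemma 5. An edge lies inside at most one processed set of each class. In class $j$ we have $D_W\geq D_0\theta^{-j}$ and $\ln(N_W+1)\leq\ln k+(j+2)\ln(3/2)$. So $e$ is cut with probability at most

$$\frac{2c_e}{D_0}(5.45\ln k+14.3)\leq\frac{16c_e\ln k}{D_0}=\frac{c_e}{4mL}.\qquad\square$$

### 4.3. Convergence

**Theorem 7.** *Let $h\geq4$, $m\geq1$ and $k\geq2$ be integers with $k/\ln k\geq800h^2m2^m$. On every instance without a $K_h$ minor,*

$$\operatorname{opt}\leq\Bigl(1+\frac{11}m\Bigr)v(LP_{kU}).$$

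*The same bound holds for $LP_{kT}$ and $LP_{kF}$.*

**Proof.** The hypothesis implies $k\geq500$. By Lemma 6 we may take $\pi_C=\rho_C(N_C-1)$. By (3.2), these numbers sum to at most $2\,c\cdot X$. Apply Lemmas 4 and 1. □

Taking $m=\lceil11/\varepsilon\rceil$ gives the following.

**Corollary 7.1.** *For $0<\varepsilon\leq1$, some level $k=2^{O(1/\varepsilon)}h^2\log h$ has gap at most $1+\varepsilon$ on all instances without a $K_h$ minor. For fixed $h$, level $k$ has gap $1+O(1/\log k)$.*

The constraints do not involve the costs, so the theorem has a polyhedral form. For the original graph, let $\mathcal P$ be the *Steiner tree polyhedron*, the set of vectors dominating a convex combination of incidence vectors of Steiner trees. Let $\mathcal Q_k$ be the projection of the feasible set of $LP_{kU}$ onto the variables $X$.

**Corollary 7.2.** *Under the assumptions of Theorem 7, $(1+11/m)\mathcal Q_k\subseteq\mathcal P\subseteq\mathcal Q_k$.*

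**Proof.** The set $\mathcal Q_k$ is convex, is closed under increasing coordinates, and contains all Steiner trees. This gives the second inclusion. A point of $(1+11/m)\mathcal Q_k$ outside $\mathcal P$ would be strictly separated from $\mathcal P$ by a nonnegative cost vector. After a small perturbation this vector is positive, contradicting Theorem 7. □

## 5. Terminals of bounded doubling dimension

In this section the graph is arbitrary and the terminals have doubling dimension at most $\kappa$. We use the following consequence of the definition.

*Packing bound.* A set of terminals of diameter at most $2^jt$, with all pairwise distances greater than $t$, has at most $2^{\kappa j}$ elements.

Contraction does not preserve the doubling dimension, because a child can be long and pass close to many others. We show that the long children, apart from a few that we can pay for, are arranged in a linear order.

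### 5.1. Overlap between children

For a cluster $C$, let $\Delta(C)$ be the diameter of its terminal set, measured in $G$. For $C\in\mathcal C$, choose two of its terminals at distance $\Delta(C)$, and let $f$ be the distance from the first of them.

For a child $Q$ of $C$, let $I_Q$ be the smallest closed interval containing the $f$-values of its terminals. Its length $|I_Q|$ is at most $\Delta(Q)$. A point of $I_Q$ is *private* if it belongs to the interval of no other child of $C$. Let $p(Q)$ be the measure of the set of private points, and put

$$\sigma(C)=\sum_{Q\text{ child of }C}\bigl(\Delta(Q)-p(Q)\bigr).$$

All terms of this sum are nonnegative.

**Lemma 8.** $\sum_{C\in\mathcal C}\sigma(C)\leq16m\,c\cdot X$.

**Proof.** Let $u$ be the measure of $\bigcup_QI_Q$. Its nonprivate points are covered at least twice, so $\sum_Q|I_Q|\geq2u-\sum_Qp(Q)$. Consequently $\sigma(C)\leq2\bigl(\sum_Q\Delta(Q)-u\bigr)$.

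Let $\mu(C)$ be the cost of a minimum spanning tree on the children, where a link between two children costs the least distance between their terminals. Each link spans an interval of $f$-values no longer than its cost. These intervals and the $I_Q$ form a connected set containing $0$ and $\Delta(C)$. Hence $u\geq\Delta(C)-\mu(C)$, and

$$\sigma(C)\leq2\Bigl(\sum_Q\Delta(Q)-\Delta(C)\Bigr)+2\mu(C).$$

Sum this over $C\in\mathcal C_s$. The bracket would vanish for a cluster with one child, and $\Delta=0$ on level $s$. So the brackets telescope to a number that is at most 0.

By Lemma 3(b), the $(j-1)$-clusters inside a $j$-cluster can be joined into a tree by links of cost at most $2^{j+1}$. Together with (3.1), this gives

$$\sum_{C\in\mathcal C_s}\mu(C)\leq\sum_{j\geq1}2^{j+1}(n_{j-1}-n_j)\leq8\,c\cdot X.$$

Summing over the $m$ values of $s$ proves the lemma. □

### 5.2. Construction of a division

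**Lemma 9.** *If $k\geq2^{3\kappa(m+\kappa+4)}$, then for every $C\in\mathcal C$ the network $H_C$ has a smooth random $k$-division of expected price at most $8\rho(N-1)+\sigma(C)/(16m)$.*

**Proof.** Put $\Lambda=32mL$ and $D=3\cdot2^{3\kappa+m}\Lambda$. Call a child $Q$ *short* if $\Delta(Q)\leq2\Lambda$. Call any other child *straight* if $p(Q)\geq\Lambda$, and *crooked* otherwise. There are at most $\sigma(C)/\Lambda$ crooked children.

(I) *Cells.* We use a standard random partition by balls (see, for example, [21]). Take a maximal set of terminals of $C$ with pairwise distances greater than $D$. Call them centres and order them arbitrarily. Every vertex of $C$ is within $D+L\leq2D$ of a centre. Draw $t$ uniformly from $[2D,3D]$, and assign each vertex of $C$ to the first centre within distance $t$. The resulting *cells* have diameter at most $6D$.

Consider a vertex set of diameter $\gamma\leq D$. It is split between cells only if the ball of radius $t$ around some centre contains some but not all of it. For a given centre this has probability at most $\gamma/D$. Only centres within $3D$ of the set matter, and by the packing bound there are at most $2^{3\kappa}$ of them. So the set is split with probability at most $2^{3\kappa}\gamma/D$. This bound is trivial for $\gamma>D$.

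It follows that the ends of an edge $e$ lie in different cells with probability at most $c_e/(4mL)$. The vertex set of a short child has diameter at most $2\Lambda+2\rho\leq3\Lambda$, so it is split with probability at most $2^{-m}$.

Terminals of different children are more than $2\rho$ apart. Also,

$$\frac{6D}{2\rho}=288m\,2^{3\kappa+2m}\leq2^{3\kappa+3m+8}.$$

By the packing bound, a cell contains at most $k$ children.

(II) *Blocks.* A straight child has private points, so its interval is not contained in that of another child. Number the straight children $Q_1,Q_2,\dots$ so that both endpoints of their intervals increase.

For $i<i'<j$, the private points of $Q_{i'}$ lie between $I_{Q_i}$ and $I_{Q_j}$. These two intervals are therefore at least $(j-i-1)\Lambda$ apart. If $Q_i$ and $Q_j$ meet the same cell, they have terminals within distance $6D+2\rho\leq7D$. In that case

$$j-i\leq w:=1+21\cdot2^{3\kappa+m}.$$

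Give each straight child a weight equal to 1 plus the number of short children contained in cells that it meets. A cell meets at most $w+1$ straight children, so the total weight is at most $(w+1)N$.

Scan the straight children in order, collecting them into a *block* as long as its weight stays at most $k$. When the next child would bring the weight above $k$, close the block. Then *discard* that child and the following $w-1$ children, as far as they exist, and start a new block.

No cell meets two blocks. Each round of discarding accounts for weight more than $k$. Since $2^mw(w+1)\leq2^{6\kappa+3m+9}\leq k$, the number of discarded children is at most $w(w+1)N/k\leq2^{-m}N$.

(III) *The division.* Let $\mathcal Z$ consist of the crooked children, the split short children and the discarded children, each as a one-vertex tree of $H_C$.

Each block, together with the cells that meet it, forms one part. Every other cell forms a part by itself. Here a cell contributes its vertices outside all children, as well as the short children contained in it. By (I) and (II), each part has at most $k$ terminals.

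If both ends of an edge lie in one cell, then in $H_C$ each end belongs to $\mathcal Z$ or to the part of that cell. Such an edge is not cut, so the division is smooth. Its expected price is at most

$$2L\Bigl(\frac{\sigma(C)}\Lambda+2\cdot2^{-m}N\Bigr)=\frac{\sigma(C)}{16m}+4\rho N,$$

and $N\leq2(N-1)$. □

### 5.3. Convergence

**Theorem 10.** *Let $m,\kappa\geq1$ be integers and $k\geq2^{3\kappa(m+\kappa+4)}$. On every instance whose terminals have doubling dimension at most $\kappa$,*

$$\operatorname{opt}\leq\Bigl(1+\frac{26}m\Bigr)v(LP_{kU}).$$

*The same bound holds for $LP_{kT}$ and $LP_{kF}$.*

**Proof.** By (3.2) and Lemma 8, the expected prices in Lemma 9 sum to at most $17\,c\cdot X$. Apply Lemmas 4 and 1. □

## 6. Limits of the hierarchy

In this section we prove lower bounds on the gap of the strongest version, $LP_{kF}$.

### 6.1. Instances from set systems

We use the usual reduction from hitting sets. Let $\mathcal F$ be a nonempty family of nonempty subsets of a set $W$. The network $G_{\mathcal F}$ has a root $z_1$, a nonterminal for each $w\in W$, and a terminal for each $F\in\mathcal F$. Its edges are $z_1w$ for $w\in W$ and $wF$ for $w\in F$, all of cost 1.

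The nonterminals of a Steiner tree meet every $F$, and every set meeting all $F$ gives a Steiner tree. Counting vertices shows that $\operatorname{opt}=|\mathcal F|+\tau$, where $\tau$ is the least size of such a set.

For $B\subseteq\mathcal F$, a *$(p,\beta)$-assignment* is a random set $O\subseteq W$ together with random choices $\phi(F)\in F\cap O$ for $F\in B$, subject to the following condition. For every $w\in W$ and every $S\subseteq B$ whose members all contain $w$, including $S=\emptyset$,

$$\Pr[w\in O\text{ and }\phi(F)=w\text{ for all }F\in S]=p\beta^{|S|}.\tag{6.1}$$

**Lemma 11.** *Fix $p,\beta$. If every $B\subseteq\mathcal F$ with $|B|\leq k$ has a $(p,\beta)$-assignment, then $v(LP_{kF})\leq|\mathcal F|+p|W|$ on $G_{\mathcal F}$.*

**Proof.** Put $x_{wF}=p\beta$ for $w\in F$, put $x_{z_1w}=\min\{p,\sum_{F\ni w}x_{wF}\}$, and put $x=0$ on the other arcs. Then (2.2) holds. Since $x_{wF}=\Pr[\phi(F)=w]$, the arcs entering each $F$ have total value 1. So the cost is at most $|\mathcal F|+p|W|$.

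For each $B$, the paths $z_1,\phi(F),F$ with $F\in B$ form a random arborescence. Let the variables $y$ and $b$ for $B$ be the expectations of the corresponding solutions of (1.1).

The arc $[w,F]$ is used with probability at most $x_{wF}$. The arc $[z_1,w]$ is used only if $w\in O$ and some $F$ chooses $w$, so it is used with probability at most $x_{z_1w}$. This gives (1.2).

The left-hand side of (2.1) is the probability that $a$ lies on the paths to all members of $S_0$. By (6.1), it does not depend on $B$. □

The following example shows that no fixed level is exact on planar graphs.

**Example 1.** Let $\mathcal F$ be the edge set of a cycle of odd length $n\in\{k+1,k+2\}$, with $n\geq3$. Then $G_{\mathcal F}$ is a wheel with subdivided rim, and $\operatorname{opt}=n+(n+1)/2$.

Given $B$ with $|B|\leq k$, delete a cycle edge outside $B$. Let $O$ be one of the two colour classes of the remaining path, chosen uniformly. Each member of $B$ has exactly one end in $O$, and this defines a $(\frac12,1)$-assignment. So $v(LP_{kF})\leq3n/2$, and the gap is at least $1+1/(3k+6)$.

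### 6.2. Dependence on the excluded minor

We next use a random set system that is locally sparse, a familiar source of integrality gaps (compare [2]).

**Lemma 12.** *For all sufficiently large $n$ there is a family $\mathcal F$ of $50n$ triples on $n$ elements with $\tau\geq3n/4$ and the following property. Every nonempty subfamily of at most $10^{-8}n$ triples covers some element exactly once.*

**Proof.** Choose the triples independently and uniformly. For large $n$, a given set of $\lceil n/4\rceil$ elements contains a random triple with probability at least $1/70$. The probability that some such set contains no chosen triple is therefore at most $2^ne^{-50n/70}$, which tends to 0. Outside this event, $\tau\geq3n/4$.

If $j$ triples cover no element exactly once, they lie in a set of $u=\lfloor3j/2\rfloor$ elements. For $j\leq10^{-8}n$, the probability that such $j$ triples exist is at most

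$$\binom{50n}{j}\binom nu\Bigl(\frac un\Bigr)^{3j}\leq\Bigl(\frac{50en}j\Bigr)^j\Bigl(\frac{3ej}{2n}\Bigr)^{3j/2}\leq\bigl(1200\sqrt{j/n}\bigr)^j\leq0.12^j.$$

These bounds sum to less than $1/2$. So both properties hold with positive probability. The second one also excludes repeated triples. □

**Theorem 13.** *For every sufficiently large $h$ there is an instance with unit costs and without a $K_h$ minor such that, for all $k\leq10^{-11}h^2$,*

$$\operatorname{opt}\geq\frac{609}{608}\,v(LP_{kF}).$$

**Proof.** Take $\mathcal F$ from Lemma 12 with $n=\lfloor h^2/400\rfloor$. The network $G_{\mathcal F}$ has $151n<\binom h2$ edges, so it has no $K_h$ minor. Also $k\leq10^{-8}n$.

We show by induction on $|B|\leq k$ that every $B\subseteq\mathcal F$ has a $(\frac23,\frac12)$-assignment. For $B=\emptyset$, put each element into $O$ with probability $2/3$.

Otherwise choose $F=\{u,v,w\}\in B$ such that $w$ lies in no other triple of $B$, and take an assignment for $B\setminus\{F\}$. Select $u$ or $v$ by an independent fair coin. If the selected element is in $O$, let it be $\phi(F)$. If not, put $\phi(F)=w$.

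Then (6.1) holds for $u$ and $v$, because adding $F$ to $S$ halves the probability. Moreover, $\phi(F)=w$ has probability $1/3$.

Finally, redefine whether $w\in O$. Include $w$ if $\phi(F)=w$, and otherwise include it with probability $1/2$. This gives $\Pr[w\in O]=2/3$, so (6.1) holds for $w$. No other triple of $B$ and no other element is affected.

Lemma 11 now gives $v(LP_{kF})\leq50n+2n/3$, whereas $\operatorname{opt}\geq50n+3n/4$. □

**Corollary 13.1.** *Let $\mathcal G$ be a minor-closed class of graphs. For each of $LP_{kU}$, $LP_{kT}$ and $LP_{kF}$, the supremum of the gap over all instances on graphs of $\mathcal G$ tends to 1 as $k\to\infty$ if and only if $\mathcal G$ is not the class of all graphs.*

**Proof.** If $\mathcal G$ omits a graph, it excludes some $K_h$ as a minor, and Theorem 7 applies. Otherwise Theorem 13 and Lemma 1 give a gap of at least $609/608$ for every $k$. □

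## 7. Conclusion

### 7.1. Summary of the bounds

The following bounds on the worst-case gap hold for all three versions of the hierarchy.

| Instances | Worst-case gap of level $k$ |
|---|---|
| Planar | between $1+1/(3k+6)$ and $1+O(1/\log k)$ |
| No $K_h$ minor | at most $1+\varepsilon$ from level $2^{O(1/\varepsilon)}h^2\log h$ on |
| No $K_h$ minor, $h$ large | at least $609/608$ up to level $10^{-11}h^2$ |
| Terminals of fixed doubling dimension | $1+O(1/\log k)$ |
| All | at least $609/608$ for every $k$ |

On the first levels, orientation, common flows and flow balance each give a strictly stronger relaxation [20]. Yet for fixed $\varepsilon<1/608$, they reduce the level needed on $K_h$-minor-free networks by a factor of at most $O(\log h)$.

### 7.2. Remarks

Theorems 7 and 10 use the relaxation only through Lemma 2. They therefore hold for every relaxation that implies the inequalities $g\cdot X\geq\operatorname{smt}(B,g)$ for $|B|\leq k$. We have not examined whether the hierarchies of [19,9] do so.

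The proofs use symmetric edge costs, and we make no claim about directed or node-weighted instances. The constants are large, so the theorems give no new upper bound for levels 1 and 2. Two quantitative questions remain open: whether the factor $\log h$ is needed, and whether on planar graphs the gap approaches 1 at a polynomial rate in $k$.

## References

[1] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, J. ACM 45 (1998) 753–782.

[2] S. Arora, B. Bollobás, L. Lovász, I. Tourlakis, Proving integrality gaps without knowing the linear program, Theory Comput. 2 (2006) 19–51.

[3] Y. Bartal, Probabilistic approximation of metric spaces and its algorithmic applications, in: Proc. FOCS, 1996.

[4] Y. Bartal, L.-A. Gottlieb, Near-linear time approximation schemes for Steiner tree and forest in low-dimensional spaces, arXiv:1904.03611.

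[5] G. Borradaile, P. Klein, C. Mathieu, An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs, ACM Trans. Algorithms 5 (2009).

[6] J. Byrka, F. Grandoni, V. Traub, The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2, in: Proc. FOCS, 2024; arXiv:2407.19905.

[7] S.E. Dreyfus, R.A. Wagner, The Steiner problem in graphs, Networks 1 (1971) 195–207.

[8] A.E. Feldmann, A. Rai, On extended formulations for parameterized Steiner trees, in: Proc. IPEC, 2021.

[9] B. Filipecki, M. Van Vyve, Stronger path-based extended formulation for the Steiner tree problem, Networks 75 (2020) 3–17.

[10] G.N. Frederickson, Fast algorithms for shortest paths in planar graphs, with applications, SIAM J. Comput. 16 (1987) 1004–1022.

[11] M.X. Goemans, The Steiner tree polytope and related polyhedra, Math. Program. 63 (1994) 157–182.

[12] M.X. Goemans, N. Olver, T. Rothvoß, R. Zenklusen, Matroids and integrality gaps for hypergraphic Steiner tree relaxations, in: Proc. STOC, 2012; arXiv:1111.7280.

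[13] H. Le, Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$, arXiv:2611.31072.

[14] A. Li, J. Zeng, I. Zhang, S. Zhang, An improved Steiner tree approximation algorithm, arXiv:2612.27841.

[15] W. Liu, A lower bound for the Steiner tree problem in directed graphs, Networks 20 (1990).

[16] A. Magen, M. Moharrami, Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali–Adams hierarchy, in: Proc. APPROX, 2009.

[17] P. Paschmanns, V. Traub, The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing, arXiv:2602.19879.

[18] S. Plotkin, S. Rao, W.D. Smith, Shallow excluded minors and improved graph decompositions, in: Proc. SODA, 1994.

[19] T. Polzin, Algorithms for the Steiner Problem in Networks, Ph.D. Thesis, Universität des Saarlandes, 2003.

[20] T. Polzin, S. Vahdati Daneshmand, A comparison of Steiner tree relaxations, Discrete Appl. Math. 112 (2001) 241–261.

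[21] K. Talwar, Bypassing the embedding: algorithms for low dimensional metrics, in: Proc. STOC, 2004.

[22] R. Vicari, Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation, arXiv:2002.07912.

[23] R.T. Wong, A dual ascent approach for Steiner tree problems on a directed graph, Math. Program. 28 (1984) 271–287.
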